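# Exact Minimax Rates for Instrument Sharpness with Rough Nuisance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharpness of an instrumental variable measures how well covariates predict who complies with it. The estimator of Kennedy, Balakrishnan and G'Sell is efficient if several regression functions can be estimated quickly and a margin condition holds. We ask how much of this is necessary. We let the instrument propensity score, the baseline treatment regression and the compliance score have separate Hölder smoothness $a$, $b$ and $s$ in dimension $d$, with margin exponent $\alpha\in[0,1]$. We prove a minimax lower bound, which has a new regime when the nuisance functions are rough, and construct an estimator that attains it up to constants. The bounds match for an unknown covariate density whenever $a+b>d/2$, for a known density whenever $a\ge b$, and in several further cases. The estimator is efficient if $a+b>d/2$ and $\alpha s\ge d/2$. No estimator is uniformly root-$n$ consistent if $a+b<d/2$ or $\alpha s<d/2$.

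## 1. Introduction

Under monotonicity, an instrument identifies the treatment effect among compliers (Imbens and Angrist, 1994). How useful this effect is depends on whether compliers can be recognized from their covariates. Kennedy, Balakrishnan and G'Sell (2020), henceforth KBG, quantify this by the *sharpness* $\psi$. It is the correlation between true compliance and the rule that selects subjects whose compliance score $\gamma$ exceeds a quantile $q$.

Their Theorem 7 concerns a cross-fitted estimator. Under a margin condition with exponent $\alpha>0$, its error is

$$O_{\mathbb P}\Big(n^{-1/2}+\|\hat\pi-\pi\|\max_z\|\hat\lambda_z-\lambda_z\|+\big(\|\hat\gamma-\gamma\|_\infty+|\hat q-q|\big)^{1+\alpha}\Big),\tag{1.1}$$

where $\pi$ is the instrument propensity score and $\lambda_z$ are the treatment regressions. The estimator is efficient if the last two terms are $o_{\mathbb P}(n^{-1/2})$.

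Similar remainders arise for optimal treatment values and related non-smooth parameters (Luedtke and van der Laan, 2016; Kallus, 2023; Levis et al., 2023). Whitehouse et al. (2025) allow ties by smoothing the maximum, and Chen, Chen and Gao (2025) exploit a regular decision boundary. These papers give sufficient conditions for root-$n$ inference.

Optimal rates are known for several ingredients of the problem. Robins et al. (2008, 2009, 2017) treat averages such as $\mathbb E\gamma$ with higher-order influence functions. Liu et al. (2017) remove the need for a smooth covariate density in the root-$n$ regime. Kennedy et al. (2024) find the pointwise rate for a regression contrast such as $\gamma$, Liu and Neykov (2026) find the global rates, and Hou and Li (2026) determine how the design affects the pointwise rate. Closest to our setting, Bonvini, Kennedy and Keele (2023) find the minimax regret for estimating a level set of the contrast under a margin condition.

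These results do not determine the rate for $\psi$, since the value of the best classifier may be easier to learn than the classifier itself. Gains of this kind come from polynomial approximation in Gaussian models without nuisance functions (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Han, Jiao and Mukherjee, 2020). Here the signal can be hidden by rough nuisance functions, and the point of non-smoothness $q$ is itself unknown.

### 1.1 Motivating Example

Take $d=4$ covariates with an unknown density. Suppose $\gamma$ has four derivatives, while $\pi$ and $\lambda_0$ are only Hölder of order $1/2$. Our results give the following rates.

| Margin exponent | Bound (1.1) with rate-optimal fits, at best | Minimax rate |
|---|---|---|
| $\alpha=0$ | not covered | $n^{-2/7}(\log n)^{-6/7}$ |
| $0<\alpha<1/6$ | $n^{-1/5}$ | $\{n^{-2/7}(\log n)^{-6/7}\}^{1+\alpha}$ |
| $1/6\le\alpha\le1$ | $n^{-1/5}$ | $n^{-1/3}$ |

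In this example the strength $\mathbb E\gamma$ can be estimated at rate $n^{-1/3}$. So could $\gamma$, in mean square, if $\pi$ were known. The exponent $2/7$ comes from the interaction of rough nuisance functions with the non-smoothness of $\psi$.

If $\pi$ and $\lambda_0$ instead have smoothness $3/2$ and $\alpha=1/2$, then (1.1) gives at best $n^{-3/7}$, while our estimator is root-$n$ consistent and efficient.

### 1.2 Outline & Contributions

Section 2 describes the model. Section 3 shows that no estimator can improve on the rate

$$\varepsilon_n=\rho_n+\Big(\frac{r_n}{\log n}\Big)^{1+\alpha},\tag{1.2}$$

where, with $\beta=a+b$,

$$\rho_n=n^{-1/2}+n^{-\frac{2\beta}{2\beta+d}},\qquad r_n=\max\Big\{\Big(\frac{\log n}{n}\Big)^{\frac1{2+d/s}},\ \Big(\frac{\log n}{n^2}\Big)^{\frac1{2+d/s+d/\beta}}\Big\}.$$

Section 4 constructs an estimator that attains (1.2) in the cases listed in Corollary 1. It does not use $\alpha$, it allows ties in $\gamma$, and it needs no rate for $\hat q$. Section 5 states what remains open. All proofs are in the Appendix.

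## 2. Notation & Setup

We observe an iid sample of $O=(X,Z,A)\sim\mathbb P$, with covariates $X\in[0,1]^d$, a binary instrument $Z$ and a binary treatment $A$. Outcomes play no role. Let

$$\pi=\mathbb P(Z=1\mid X),\quad \lambda_z=\mathbb P(A=1\mid X,Z=z),\quad \gamma=\lambda_1-\lambda_0,\quad \mu=\mathbb E\gamma,\quad v=\pi(1-\pi).$$

Let $q$ satisfy $\mathbb P(\gamma>q)\le\mu\le\mathbb P(\gamma\ge q)$, and put $w_q=1(\gamma>q)$. Sharpness is

$$\psi=\frac{\xi-\mu^2}{\mu(1-\mu)},\qquad \xi=q\mu+\mathbb E(\gamma-q)_+=\min_t\{t\mu+\mathbb E(\gamma-t)_+\}.\tag{2.1}$$

If $\mathbb P(\gamma=q)=0$ then $\xi=\mathbb E(\gamma w_q)$, and (2.1) is KBG's identifying formula. Otherwise it corresponds to breaking ties at random.

With $\phi_\mu=\gamma+(Z-\pi)(A-Z\gamma-\lambda_0)/v$, the efficient influence function found by KBG is

$$\phi_\psi=\frac{\phi_\mu w_q+q(\phi_\mu-w_q)-\xi}{\mu(1-\mu)}+\frac{2\mu\xi-\xi-\mu^2}{\mu^2(1-\mu)^2}(\phi_\mu-\mu).$$

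Let $\mathcal H(t)$ be the Hölder ball of order $t$ and radius $L\ge1$. That is, derivatives up to order $\lceil t\rceil-1$ are bounded by $L$, and those of top order are Hölder with exponent $t-\lceil t\rceil+1$ and constant $L$. The model $\mathcal P$ consists of the distributions satisfying the following.

**Assumption 1 (Boundedness).** $X$ has a density $f\in[\epsilon,1/\epsilon]$. Also $\pi,\mu\in[\epsilon,1-\epsilon]$ and $\gamma\ge0$.

**Assumption 2 (Smoothness).** $\pi\in\mathcal H(a)$, $\lambda_0\in\mathcal H(b)$ and $\gamma\in\mathcal H(s)$, with $a>0$ and $0<b\le s$.

**Assumption 3 (Margin).** $\mathbb P(|\gamma-q|\le t)\le Lt^\alpha$ for all $t>0$. The case $\alpha=0$ imposes nothing.

*Remark 1.* The law of $\gamma$ has an interval as its support. So $q$ is unique, and $\mathbb P(\gamma>q+t)<\mu<\mathbb P(\gamma\ge q-t)$ for every $t>0$.

If $\alpha>0$, both $\{\gamma>q\}$ and $\{\gamma<q\}$ contain balls. Parallel segments joining these balls each spend length at least of order $t^{1/\min(s,1)}$ in $\{|\gamma-q|\le t\}$. Hence $\alpha\le1/\min(s,1)$, as in Audibert and Tsybakov (2007). For $s\ge1$, the range $0\le\alpha\le1$ is therefore the whole range.

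Throughout, $n$ is large. Constants $c,C>0$, and those implicit in $\lesssim$ and $O(\cdot)$, do not depend on $n$ or on $\mathbb P\in\mathcal P$. We write $\mathbb Pg=\int g\,d\mathbb P$, and $\mathbb P_n$ for an empirical measure.

With $\alpha_0=d/(2s)$ we have

$$r_n^{1+\alpha_0}\le\rho_n\sqrt{\log n}.\tag{2.2}$$

This is immediate for the first entry of $r_n$. The second entry $r$ is at least $\rho'=n^{-2/(2+d/\beta)}$, so $r^{2+d/s}=\log n/(n^2r^{d/\beta})\le\rho'^2\log n$.

## 3. Bounding the Minimax Risk

Our first result applies even when the covariate density is known.

**Theorem 1.** *Let $0\le\alpha\le1$, $\epsilon\le1/4$ and $L\ge L_0(a,b,s,d,\alpha)$. Then*

$$\inf_{\hat\psi}\ \sup_{\mathbb P\in\mathcal P:\ f\equiv1}\mathbb E|\hat\psi-\psi|\gtrsim\varepsilon_n .$$

The term $\rho_n$ is the rate of Robins et al. (2009) for average effects. The quantity $r_n$ is the sup-norm rate for $\gamma$ of Liu and Neykov (2026). Its second entry dominates when $\beta<sd/(2s+d)$. If also $\alpha s<d\beta/(2\beta+d)$, then

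$$\varepsilon_n\asymp\Big\{\frac1{\log n}\Big(\frac{\log n}{n^2}\Big)^{\frac1{2+d/s+d/\beta}}\Big\}^{1+\alpha}.$$

This is the new regime illustrated in Section 1.1.

The proof hides local changes in $\gamma$ behind correlated fluctuations of $\pi$ and $\lambda_0$, following Robins et al. (2009) and Kennedy et al. (2024). We bound the resulting mixture likelihood for *complex* values of the local change. This lets us apply the moment matching of Lepski, Nemirovski and Spokoiny (1999) on top of the nuisance mixture.

## 4. Attaining the Bound

We fit a classifier, estimate its value, and add an estimate of its regret. The estimator uses five folds. In its construction and analysis $n$ denotes the size of one fold, which changes rates only by constants.

We consider four designs, each with an exponent $\kappa_0$.

| | Conditions | $\kappa_0$ |
|---|---|---|
| (D1) | $f$ unknown | $\beta/d$ |
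| (D2) | $f$ unknown, $a,b\le1$, $s\ge\beta$ | $2/(d/s+d/\beta)$ |
| (D3) | $f$ known | $2/\{d/(a+s)+d/\beta\}$ |
| (D4) | $f$ known, $a\ge b$, $\beta\le d/2$ | $1$ |

Fix $0<\kappa<\min(\kappa_0,1)$, and set $\bar\rho=\rho_n+n^{-\kappa}$ and $M=\max(r_n,n^{-\kappa})$.

### 4.1 Approximating the Compliance Score

A *polynomial functional* $F(Q)$ is a real polynomial in finitely many integrals $Qg$ of bounded functions. Replacing each monomial $Qg_1\cdots Qg_k$ by the U-statistic with kernel $g_1\otimes\cdots\otimes g_k$ gives an unbiased estimator $\mathbb U_nF$ of $F(\mathbb P)$.

**Bandwidths.** All bandwidths are rounded down to powers of $1/2$. Under (D2)–(D4) let $\delta(t)=\min(t^{1/\beta},n^{-1/d})$. Under (D1) let $\delta(t)=n^{-(1-\eta)/d}$, with $\eta>0$ so small that $(1-\eta)\beta/d>\kappa$ and $n^{2\eta}M\le1$. We use the pairs

$$(h_j,\delta_j)=\big((2^{-j}M)^{1/s},\ \delta(2^{-j}M)\big),\qquad 0\le j\le J=\lceil\sqrt{\log n}\,\rceil .$$

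Under (D1)–(D3) we use one more pair $(h_*,\delta_*)$, with $\delta_*=\delta(\bar\rho)$. Here $h_*=n^{-\kappa/s}$ under (D2), and $h_*=n^{-\kappa/(a+s)}$ otherwise.

**Local bases.** Given a pair $(h,\delta)$, partition $[0,1]^d$ into cubes $U$ of side $h$. Partition each $U$ into $N=(h/\delta)^d$ cubes $V$ of side $\delta$, with centres $x_V$. Write $Q_Vg=\delta^{-d}Q\{g1(X\in V)\}$. Let $e_V$ be the Legendre basis of total degree at most $2\lceil\max(a,s)\rceil$, orthonormal for the uniform law on $V$. Define $Q_U$ and $e_U$ likewise.

**Inverses.** For a matrix functional $G$ with pilot estimate $\hat G$, put

$$G^-=\sum_{i<m_0}(I-\hat G^{-1}G)^i\hat G^{-1},$$

where $m_0$ is a large constant. This is a polynomial substitute for $G^{-1}$, as in Liu et al. (2017). Singular pilots may be handled arbitrarily.

For $x\in V$ let

$$\Pi g(x)=e_V(x)^\top\Omega_V^-Q_V(e_Vg),\qquad \Omega_V=Q_V(e_Ve_V^\top).$$

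Under (D1), $\hat\Omega_V$ is the empirical version from fold 1. Under (D3) and (D4) we always replace $Qg$ by the known number $\mathbb Pg$ when $g$ depends only on $X$, and $\Omega_V^-$ is the exact inverse.

**The approximation.** Define

$$R_U(g)=Q_U\{e_U(Z-\Pi Z)(g-\Pi g)\}.$$

Under (D2) use instead

$$R_U(g)=N^{-1}\sum_{V\subset U}e_U(x_V)\{Q_V(1)Q_V(Zg)-Q_V(Z)Q_V(g)\}.$$

Let $G_U=R_U(Ze_U^\top)$, with pilot $\hat G_U=\mathbb U_nG_U$ from fold 2, and set

$$\tilde\gamma(x;Q)=e_U(x)^\top G_U^-R_U(A),\qquad x\in U.$$

This is a polynomial version of the local R-learner of Kennedy et al. (2024). The (D2) form compares nearby pairs, as in Robins et al. (2008).

Write $\Gamma_j$ for $\tilde\gamma$ at $(h_j,\delta_j)$. Our pilot score is $\hat\gamma=e_U^\top\hat G_U^{-1}\mathbb U_nR_U(A)$, computed on fold 2 at $(h_0,\delta_0)$.

**Proposition 1.** *There is an event $\mathcal E$, determined by folds 1 and 2, with $\mathbb P(\mathcal E^c)\lesssim1/n$. On $\mathcal E$, for every pair above,*

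$$\|\tilde\gamma(\cdot\,;\mathbb P)-\gamma\|_\infty\lesssim h^s+\delta^\beta+1/n .$$

*In particular $\|\Gamma_j(\cdot\,;\mathbb P)-\gamma\|_\infty\lesssim2^{-j}M$. Also $\|\hat\gamma-\gamma\|_\infty\le H$ on $\mathcal E$, where $H=C_0M$ for a constant $C_0$.*

### 4.2 Evaluating a Classifier

Let $w:[0,1]^d\to[0,1]$ be measurable. At the pair $(h_*,\delta_*)$ put $\tilde\pi=\Pi Z$, $\tilde\lambda=\Pi(A-Z\tilde\gamma)$ and $\tilde\omega=e_U^\top G_U^-Q_U(e_U)$. Under (D1) and (D3) define

$$\Theta_w(Q)=Q\big[w\{\tilde\gamma+\tilde\omega(Z-\tilde\pi)(A-Z\tilde\gamma-\tilde\lambda)\}\big].\tag{4.1}$$

Under (D2) take $\Theta_w(Q)=Q(w\tilde\gamma)$. Under (D4) use the expansion (A.4) in the Appendix. The next result requires no smoothness of $w$.

**Proposition 2.** *On $\mathcal E$, for a fresh fold and uniformly in $w$, we have $\mathbb E|\mathbb U_n\Theta_w-\mathbb P(w\gamma)|\lesssim\bar\rho$. Under (D1) with $\kappa>1/2$, again uniformly in $w$,*

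$$\mathbb E\big|\mathbb U_n\Theta_w-\mathbb P(w\gamma)-(\mathbb P_n-\mathbb P)(w\phi_\mu)\big|=o(n^{-1/2}).$$

### 4.3 Estimating the Regret

On fold 3, let $\tilde\mu$ be $\mathbb U_n\Theta_1$ clipped to $[0,1]$. Choose a sample value $\hat q$ of $\hat\gamma$, and a convex combination $w$ of $1(\hat\gamma>\hat q)$ and $1(\hat\gamma\ge\hat q)$, so that $\mathbb P_nw=\tilde\mu$. Put

$$\bar w=\mathbb Pw,\qquad B(t)=\mathbb P\{(\gamma-t)_+-w(\gamma-t)\}.$$

Then (2.1) gives

$$\xi=\mathbb P(w\gamma)+q(\mu-\bar w)+B(q).\tag{4.2}$$

The regret $B(q)$ is the source of the last term in (1.1). To estimate it, let

$$I=[\hat q-3H,\hat q+3H],\qquad S=\{|\hat\gamma-\hat q|\le4H\},\qquad S'=\{|\hat\gamma-\hat q|\le2H\}.$$

Let $K=\lfloor c_0\log n\rfloor$. Let $\Upsilon$ be the polynomial majorant of $y_+$ of degree at most $K$ from Lemma 3, with $l=\lceil1/\min(s,1)\rceil$. Define

$$\ell_{x,t}(y)=9H\,\Upsilon\Big(\frac{y-t}{9H}\Big)-w(x)(y-t),\qquad \Gamma(z)=\Gamma_0+\sum_{j=1}^Jz^j(\Gamma_j-\Gamma_{j-1}),$$

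where each $\Gamma_j$ is evaluated at $(x;Q)$. Writing $[z^k]$ for the coefficient of $z^k$, set

$$D_{x,t}(Q)=\sum_{0\le k\le C_2K}[z^k]\,\ell_{x,t}\{\Gamma(z)\}.\tag{4.3}$$

The large constant $C_2$ and the small constant $c_0$ are chosen in the proof.

Our bias bound for $\ell_{x,t}(\Gamma_0)$ would be too large, and so would our variance bound for $\ell_{x,t}(\Gamma_J)$. The truncation (4.3) keeps fine-scale increments only in low powers. It is related in spirit to the multiresolution truncations of Kerkyacharian and Picard (1996) and Robins et al. (2008).

Let $\mathbb U_n$ use fold 4, and let $\mathbb P_n'$ be the empirical measure of fold 5. Put

$$\hat\Psi(t)=\mathbb P_n'\{1_S(X)\,\mathbb U_nD_{X,t}\}.$$

Our estimate $\hat B$ is $\min_{t\in I}\hat\Psi(t)$, clipped to the interval

$$\big[0,\ 2H\min\{\mathbb P_n'(w1_{S'}),\ \mathbb P_n'((1-w)1_{S'})\}\big].$$

**Proposition 3.** *On $\mathcal E$, conditionally on folds 1–3,*

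$$\mathbb E|\hat B-B(q)|\lesssim(r_n/\log n)^{1+\alpha}+n^{-\kappa}+n^{-c}\rho_n+(M+|\hat q-q|)\,|\bar w-\mu| .$$

Because $\Upsilon$ is a majorant, the margin condition is needed only at the true $q$, although we minimize over $t$. The quantile error appears only multiplied by $|\bar w-\mu|$.

### 4.4 Estimation & Inference

On fold 4 compute

$$\hat\mu=\mathbb U_n\Theta_1,\qquad \hat\xi=\mathbb U_n\Theta_w+\hat q(\hat\mu-\mathbb P_nw)+\hat B.$$

Average both over the five cyclic rotations of the folds, and clip $\hat\mu$ to $[\epsilon/2,1-\epsilon/2]$. Let $\hat\psi$ be $(\hat\xi-\hat\mu^2)/\{\hat\mu(1-\hat\mu)\}$, clipped to $[0,1]$. In the next two statements $n$ is the full sample size.

**Theorem 2.** *Let $\alpha\ge0$.*

1. *Under each of (D1)–(D4), $\ \sup_{\mathbb P\in\mathcal P}\mathbb E|\hat\psi-\psi|\lesssim\varepsilon_n+n^{-\kappa}$.*
2. *Suppose $a+b>d/2$ and $\alpha s\ge d/2$, and use (D1) with $\kappa>1/2$. Then for every $\mathbb P\in\mathcal P$,*

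$$\hat\psi-\psi=\mathbb P_n\phi_\psi+o_{\mathbb P}(n^{-1/2}),\qquad\text{so}\qquad \sqrt n(\hat\psi-\psi)\rightsquigarrow N(0,\operatorname{var}\phi_\psi).$$

**Corollary 1.** *Under the conditions of Theorem 1, the minimax risk over $\mathcal P$ is of exact order $\varepsilon_n$ in each of these cases:*

1. *$f$ is unknown and $a+b>d/2$;*
2. *$f$ is unknown, $a,b\le1$, and either $s>d/2$ or $\alpha=0$;*
3. *$f$ is known, and $a\ge b$ or $a+s>d/2$ or $\alpha=0$.*

*With $f$ known, the rate $n^{-1/2}$ is attainable if and only if $a+b\ge d/2$ and $\alpha s\ge d/2$.*

Theorem 2 improves both remainders in (1.1). With rate-optimal fits, the product term there is $n^{-a/(2a+d)-b/(2b+d)}$. Whenever this is slower than $n^{-1/2}$, even (D1) replaces it by a polynomially smaller term. The last term of (1.1) is at best $r_n^{1+\alpha}$, and we divide it by $(\log n)^{1+\alpha}$. The result is smaller even than the regret rate of Bonvini, Kennedy and Keele (2023), which is $r_n^{1+\alpha}$ without its logarithms.

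For efficiency, (1.1) requires $ab>d^2/4$ and $\alpha s>d/2$. Theorem 2 requires $a+b>d/2$ and $\alpha s\ge d/2$. When $a=b$ this halves the required nuisance smoothness, and by Theorem 1 neither threshold can be lowered.

## 5. Discussion

In the cases of Corollary 1, the difficulty of estimating sharpness has two parts. One is the rate for estimating strength. The other is the cost of not knowing who has the highest compliance scores, which depends on the nuisance smoothness when that smoothness is low.

Several cases remain open. Outside Corollary 1 the term $n^{-\kappa}$ can dominate, and then our bounds do not match. The results of Hou and Li (2026) suggest that a rough unknown density can slow the rate. Our lower bound also omits $\alpha>1$, which is possible only if $s<1$.

Unlike KBG's estimator, ours uses the smoothness indices and model constants, and it does not accept arbitrary regression fits. It is meant as a benchmark. An adaptive and computationally simple version would be useful.

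## Appendix A. Proofs of Propositions & Technical Lemmas

We first reduce variance calculations to Gaussian moments, using the classical Fock space isometry (Janson, 1997). Let $W=(W_1+iW_2)/\sqrt2$, where $W_1,W_2$ are independent isonormal processes on $L_2(\mathbb P)$. For a polynomial functional $F$ put

$$F^*=F(\mathbb P+\sqrt{2/n}\,W).$$

Define symmetric kernels $F_k$ by $F(\mathbb P+\Delta)=\sum_k\Delta^{\otimes k}F_k$. For a random variable, $\|\cdot\|_p$ is its $L_p$ norm.

**Lemma 1.** *If $F$ has degree at most $n/2$, then $\mathbb EF^*=F(\mathbb P)$ and*

$$\operatorname{var}(\mathbb U_nF)\le\sum_{k\ge1}k!\,(2/n)^k\|F_k\|_{L_2(\mathbb P^k)}^2=\mathbb E|F^*-F(\mathbb P)|^2 .$$

*The sum over $k\ge2$ bounds the second moment of $\mathbb U_nF-F(\mathbb P)-(\mathbb P_n-\mathbb P)F_1$.*

*Proof.* Write each $g$ as $\mathbb Pg+(g-\mathbb Pg)$ and expand. Then $\mathbb U_nF$ is the sum over $k$ of the U-statistics whose kernels are $F_k$ centred in every argument. These are orthogonal. The $k$th has variance at most $\binom nk^{-1}\|F_k\|^2\le k!(2/n)^k\|F_k\|^2$. By Wick's formula the variables $W^{\otimes k}F_k$, $k\ge1$, are centred and orthogonal, with second moments $k!\|F_k\|^2$. ∎

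If functionals depend on $Q$ through disjoint cubes, their starred versions are independent, so the bounds in Lemma 1 add.

A *cell polynomial* $T_V$ is a polynomial of bounded degree $m$, with bounded coefficients, in boundedly many variables $Q_Vg$ with $|g|\lesssim1$. An *average* is $T=N^{-1}\sum_{V\subset U}T_V$. Put

$$\nu^2=\frac1{n\delta^d},\qquad \sigma^2=\frac{\nu^2+\nu^4}{N}=\frac1{nh^d}+\frac1{n^2h^d\delta^d}.$$

**Lemma 2.** *(i) For $p\ge2$, $\ \|T_V^*-T_V(\mathbb P)\|_p\lesssim p^{m/2}(\nu+\nu^m)$.*

*Now suppose that $m\le2$ or $\nu\le1$, that $n^c\le N\le n^C$, and that $\sigma\le n^{-c}$.*

*(ii) Let $F$ be a polynomial of bounded degree, with bounded coefficients, in boundedly many averages. Then $\|F^*-F(\mathbb P)\|_p\lesssim\sqrt p\,\sigma$ for $2\le p\le\log n$.*

*(iii) For every fixed $k$, with probability at least $1-n^{-k}$,*

$$|\mathbb U_nT-T(\mathbb P)|\lesssim\sigma\sqrt{\log n}+(\log n)^{m+1}(\sigma^2+1/N).$$

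*Proof.* Each variable $Q_Vg$ is bounded at $\mathbb P$ and is perturbed by a Gaussian of variance $O(\nu^2)$. This gives (i).

We use Rosenthal's inequality in the following form (Pinelis, 1994). For independent centred $Y_i$ and $p\ge2$,

$$\Big\|\sum Y_i\Big\|_p\lesssim\sqrt p\Big(\sum\|Y_i\|_2^2\Big)^{1/2}+p\Big(\sum\|Y_i\|_p^p\Big)^{1/p}.$$

With (i), for $4\le p\lesssim\log n$ it gives

$$\|T^*-T(\mathbb P)\|_p\lesssim\sigma\big(\sqrt p+p^{1+m/2}N^{-1/4}\big)\lesssim\sqrt p\,\sigma .$$

Since $\sqrt p\,\sigma\le1$, expanding $F$ and applying Hölder's inequality proves (ii).

For (iii), first observe a Poisson process with intensity $n\mathbb P$. Estimate a monomial of degree $j$ by its sum over distinct ordered $j$-tuples, divided by $n^j$. The resulting $\hat T_V$ are independent and unbiased. Their variances equal $\sum_{j\ge1}j!\,n^{-j}\|(T_V)_j\|^2$ (Last and Penrose, 2017, Chapter 12), which is $O(\nu^2+\nu^4)$ by (i).

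If $n_V$ is the number of points in $V$, then $|\hat T_V|\lesssim(1+\nu^2n_V)^m$ and $\|n_V\|_p\lesssim\nu^{-2}+p$. Hence $\|\hat T_V\|_p\lesssim p^m(1+\nu^4)$. Rosenthal's and Markov's inequalities at $p=\log n$ give the stated bound with failure probability $n^{-k-1}$.

Apply this after multiplying the coefficients of degree $j$ by $n^j(n-j)!/n!$. That changes $T(\mathbb P)$ by $O(1/n)=O(\sigma^2)$. Given that the process has exactly $n$ points, the estimator is $\mathbb U_nT$. This event has probability of order $n^{-1/2}$, so (iii) follows. ∎

**Lemma 3.** *Fix an integer $l\ge1$. For all large $K$ there is a polynomial $\Upsilon$ of degree at most $K$ such that, on $[-1,1]$,*

$$0\le\Upsilon(y)-y_+\lesssim K^{-1}(1+K|y|)^{-2l},\qquad|\Upsilon'(y)|\lesssim1 .$$

*For complex $y$, $\ |\Upsilon(y)|\le C^K(1+|y|)^K$.*

*Proof.* Let $k$ be the largest odd integer with $(k-1)(2l+2)\le K$, and let $\mathsf T_k$ be the Chebyshev polynomial. Take the Jackson-type kernel $\mathcal K(z)\propto\{\mathsf T_k(z/3)/z\}^{2l+2}$, with $\int_{-1}^1\mathcal K=1$. It is an even nonnegative polynomial. Since $|\mathsf T_k(y)|=|\sin(k\arcsin y)|$, we have $\mathcal K(z)\lesssim k(1+k|z|)^{-2l-2}$ on $[-3,3]$.

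Put $\Upsilon(y)=\int_0^2u\,\mathcal K(u-y)\,du$. For $|y|\le1$,

$$\Upsilon(y)-y_+=\tfrac12\int_{-1}^1(|z|-|y|)_+\mathcal K(z)\,dz+\int_1^{2-y}(y+z)\mathcal K(z)\,dz .$$

This gives the first claim. The derivative $\Upsilon'(y)=\int_0^2\mathcal K(u-y)\,du-2\mathcal K(2-y)$ is bounded. The last claim follows by expanding the bounded polynomial $\Upsilon$ in Chebyshev polynomials. ∎

**Proof of Proposition 1.** We first check the bandwidths. With $t=2^{-j}M$,

$$\sigma_j^2\lesssim\frac1{nt^{d/s}}+\frac1{n^2t^{d/s+d/\beta}} .$$

Since $M\ge r_n$, there is $C_1\ge1$ with

$$\sigma_j\sqrt{\log n}\lesssim C_1^jM.\tag{A.1}$$

Under (D2)–(D4), $1/N_j\lesssim\sigma_j^2$. Under (D1), $1/N_j\lesssim n^\eta\sigma_j^2$. Thus $1/N_0\le n^{-c}M$. Since $2^J=n^{o(1)}$, every level meets the conditions of Lemma 2 on $N$ and $\sigma$, and $\delta_j^\beta+1/n\lesssim2^{-j}M$. The pair $(h_*,\delta_*)$ meets the same conditions because $\kappa<\kappa_0$.

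Under (D1), $\Omega_V(\mathbb P)\succeq\epsilon I$. Bernstein's inequality gives $\|\hat\Omega_V-\Omega_V(\mathbb P)\|\le n^{-\eta/3}$ for all $V$, with probability $1-O(1/n)$. The identity $G^-G=I-(I-\hat G^{-1}G)^{m_0}$ then gives $\Omega_V^-(\mathbb P)=\Omega_V(\mathbb P)^{-1}+O(1/n)$ for large $m_0$.

So whenever $\Pi$ is used, at $\mathbb P$ it is bounded in sup-norm and reproduces bounded local polynomials up to $O(1/n)$. The entries of $R_U(A)$ and $G_U$ are averages. They have $\nu\le1$ under (D1) and $m=2$ otherwise.

For a bounded function $g(X)$ and $Y=A-Zg$,

$$\operatorname{cov}(Z,Y\mid X)=v(\gamma-g),\qquad\mathbb E(Y\mid X)=\lambda_0+\pi(\gamma-g).$$

Hence at $\mathbb P$,

$$\mathbb E\{(Z-\Pi Z)(Y-\Pi Y)\mid X\}=v(\gamma-g)+(\pi-\Pi\pi)\,(I-\Pi)\{\lambda_0+\pi(\gamma-g)\}.$$

Take $g=e_U^\top\theta$ to be the Taylor polynomial of $\gamma$ on $U$. We obtain

$$R_U(A)-G_U\theta=O(h^s+\delta^\beta+1/n)\quad\text{at }\mathbb P.\tag{A.2}$$

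Similarly $G_U(\mathbb P)=\mathbb P_U(ve_Ue_U^\top)+O(\delta^a+1/n)$, which has a bounded inverse.

Under (D2), the braces in $R_U(Y)$ equal $(\mathbb P_V1)^2\operatorname{cov}(Z,Y\mid X\in V)$. The law of total covariance gives (A.2), since $a,b\le1$. It also gives

$$G_U(\mathbb P)=N^{-1}\sum_V(\mathbb P_V1)^2\,(ve_Ue_U^\top)(x_V)+O(\delta^a+\delta/h).$$

This has a bounded inverse because $\delta/h\to0$.

By Lemma 2(iii) and a union bound, $\|\hat G_U-G_U(\mathbb P)\|\le n^{-c}$ for all cubes and pairs, with probability $1-O(1/n)$. So $G_U^-(\mathbb P)=G_U(\mathbb P)^{-1}+O(1/n)$, and (A.2) gives the first claim.

At level $0$, Lemma 2(iii) and (A.1) bound the errors of $\hat G_U$ and $\mathbb U_nR_U(A)$ by $CM$. This gives the claim for $\hat\gamma$. Let $\mathcal E$ be the intersection of these events and, under (D4), of the pilot event in the next proof. ∎

**Proof of Proposition 2.**

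*Bias under (D1)–(D3).* Under (D2), Proposition 1 bounds the bias by $C\bar\rho$. Otherwise, the conditional mean given $X$ of the braces in (4.1), minus $\gamma$, is

$$(\tilde\omega v-1)(\gamma-\tilde\gamma)+\tilde\omega(\pi-\tilde\pi)\{\lambda_0-\tilde\lambda+\pi(\gamma-\tilde\gamma)\}.\tag{A.3}$$

At $\mathbb P$, up to $O(1/n)$,

$$|\tilde\pi-\pi|\lesssim\delta^a,\qquad|\tilde\lambda-\lambda_0|\lesssim\delta^b+h^s,\qquad|\tilde\omega-1/v|\lesssim h^a .$$

For the last bound, apply $G_U(\mathbb P)$ to the coefficients of the Taylor polynomial of $1/v$; the result is $\mathbb P_Ue_U+O(h^a+1/n)$. The bias is therefore $O(h_*^{a+s}+\delta_*^\beta+1/n)=O(\bar\rho)$.

*Variance under (D1)–(D3).* Let $\theta_U=G_U^-R_U(A)$, and let $R_U^w$ be $R_U$ with an extra factor $w$ in its outer integral. Then

$$\Theta_w=h^d\sum_U\Big[Q_U(we_U)^\top\theta_U+(G_U^-Q_Ue_U)^\top\{R_U^w(A)-R_U^w(Ze_U^\top)\theta_U\}\Big],$$

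with the second term absent under (D2). Lemma 2(ii) applies to each bracket. By Lemma 1 and independence across cubes, the variance is at most a constant times

$$h_*^d\sigma^2=n^{-1}+(n^2\delta_*^d)^{-1}\lesssim\bar\rho^2 .$$

*Linearity under (D1).* The bias is $O(n^{-\kappa})=o(n^{-1/2})$. Write $F=\Theta_w$. Repeat the Gaussian calculation with $n'=\delta_*^{-d}\asymp n^{1-\eta}$ in place of $n$, so that $\nu=1$ and $\sigma^2=2/N$. It gives $\sum_{k\ge1}k!(2/n')^k\|F_k\|^2\lesssim1/n'$. Hence the sum over $k\ge2$ in Lemma 1 is $O\{(n'/n)^2/n'\}=o(1/n)$.

The kernel $F_1(o)$ is the derivative of (4.1) at $\mathbb P$ in the direction of a point mass at $o$. Differentiating the outer $Q$ gives $w\phi_\mu(o)+o(1)$, uniformly in $o$.

The derivatives of $(\tilde\gamma,\tilde\omega,\tilde\pi,\tilde\lambda)(x)$ are $O\{h^{-d}1(x\in U)+\delta^{-d}1(x\in V)\}$, where $U$ and $V$ are the cubes containing $o$. So they have bounded $L_1(\mathbb P)$ norm. They are multiplied by the gradient of (A.3), which is uniformly $o(1)$. Thus $\|F_1-w\phi_\mu\|_\infty=o(1)$, and the second claim follows.

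*Design (D4).* On fold 1, fit $\hat\pi$ and $\hat\lambda_z$ by least squares with piecewise polynomials of degree $\lceil a\rceil$. Use dyadic cubes of sides of order $(\log n/n)^{1/(2a+d)}$ and $(\log n/n)^{1/(2b+d)}$ respectively. By Bernstein's inequality in each cube, with probability $1-O(1/n)$ their sup-norm errors are $O(u_a)$ and $O(u_b)$, where $u_t=(\log n/n)^{t/(2t+d)}$.

Let $Y=Z(A-\hat\lambda_1)$, $y=\mathbb E(Y\mid X)$ and $g=\hat\pi-\pi$. For a large constant $m_1$,

$$\lambda_1=\hat\lambda_1+\sum_{m=0}^{m_1}\hat\pi^{-m-1}yg^m+O(1/n).$$

Put $\iota=(d-2\beta)/(d+2\beta)$. We approximate $\mathbb P(w\lambda_1)$ by

$$\mathbb P(w\hat\lambda_1)+Q\Big(\frac{wY}{\hat\pi}\Big)+\sum_{m=1}^{m_1}Q\Big[\frac{w}{\hat\pi^{m+1}}\big\{Y\tilde g^m-m(\Pi Y)\tilde g^{m-1}(Z-\Pi Z)\big\}\Big].\tag{A.4}$$

Here $\tilde g=\hat\pi-\Pi Z$, and in the $m$th term $\Pi$ uses cubes with $\delta^d\asymp n^{-1-\iota/m}$. Define $\Theta_w$ as (A.4) minus its analogue for $\lambda_0$, which uses $1-Z$ and $1-\hat\pi$.

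The $m$th term is $\delta^d$ times a sum of cell polynomials of degree $m+1$. By Lemmas 1 and 2(i), its estimator has variance $O(\delta^d\nu^{2m+2})=O(n^{\iota-1})=O(\rho_n^2)$.

At $\mathbb P$, its braces have conditional mean $y\tilde g^m+m(\Pi y)\tilde g^{m-1}(g-\tilde g)$. We have

$$|g|+|\tilde g|\lesssim u_a,\qquad|g-\tilde g|\lesssim\delta^a,\qquad|y|\lesssim u_b,\qquad|y-\Pi y|\lesssim\delta^b .$$

The last bound uses $a\ge b$ and the degree of $e_V$. By Taylor's theorem the bias is at most a constant times

$$\delta^\beta u_a^{m-1}+1(m\ge2)\,\delta^{2a}u_bu_a^{m-2}\lesssim\delta^\beta u_a^{m-1}\lesssim\rho_n\big(n^{\iota\beta/(md)}u_a\big)^{m-1}.$$

The first step uses $\delta^{a-b}u_b\le n^{-(a-b)/d}u_b\le u_a$. For $m\ge2$, since $\beta/2\le a\le\beta$,

$$\frac{\iota\beta}{md}<\frac{\beta}{2d+4\beta}\le\frac a{2a+d}.$$

So every term has bias $O(\rho_n)$. ∎

**Proof of Proposition 3.** Let $p_1=\mathbb P(w1_{S'})$ and $p_0=\mathbb P\{(1-w)1_{S'}\}$. The integrand of $B(t)$ equals $(1-w)(\gamma-t)_++w(t-\gamma)_+$. On $\mathcal E$,

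$$w>0\ \Rightarrow\ \gamma\ge\hat q-H,\qquad w<1\ \Rightarrow\ \gamma\le\hat q+H.\tag{A.5}$$

*Step 1: the case $q\notin I$.* Suppose $\hat q>q+3H$. By (A.5), $w$ vanishes on $\{\gamma\le q\}$, so $\mathbb P\{(1-w)1(\gamma>q)\}\le\mu-\bar w$. Hence $B(q)\le(\hat q+H-q)|\mu-\bar w|$. Also $\gamma>q$ on $S'$, so $\mathbb E\hat B\le2Hp_0\le2H|\mu-\bar w|$. The case $\hat q<q-3H$ is symmetric.

From now on $q\in I$. Then $|\gamma-t|\le8H$ on $S$ for all $t\in I$, and $\mathbb P(S)\lesssim M^\alpha$ by Assumption 3.

*Step 2: clipping.* Let $B_*=\min_IB$. By (A.5), $B(\hat q-H)\le2Hp_0$ and $B(\hat q+H)\le2Hp_1$. So $0\le B_*\le2H\min(p_0,p_1)$, and

$$\mathbb E|\hat B-B_*|\le\mathbb E\big|\min_I\hat\Psi-B_*\big|+CHn^{-1/2}.$$

By (2.1), $q$ minimizes $B(t)+t(\mu-\bar w)$. Therefore

$$0\le B(q)-B_*\le6H|\mu-\bar w|.\tag{A.6}$$

In particular $\hat B$ and $B(q)$ are both $O(M)$, which proves the result if $M=n^{-\kappa}$. So assume $M=r_n$, and put $\tau=M/\log n$.

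*Step 3: the majorant.* For $t\in I$ the integrand of $B(t)$ vanishes outside $S$. By Lemma 3, the function $\bar B(t)=\mathbb P\{1_S\,\ell_{X,t}(\gamma)\}$ satisfies $\bar B\ge B$ on $I$, and

$$\bar B(q)-B(q)\lesssim\tau\,\mathbb E(1+|\gamma-q|/\tau)^{-2l}\lesssim\tau^{1+\alpha}.$$

The last step sums Assumption 3 over dyadic shells, using $2l>\alpha$ from Remark 1. With (A.6),

$$0\le\min_I\bar B-B_*\lesssim\tau^{1+\alpha}+H|\mu-\bar w|.$$

It remains to bound $\mathbb E\sup_I|\hat\Psi-\bar B|$.

*Step 4: truncation bias.* Fix $x\in S$ and $t\in I$. At $Q=\mathbb P$ and $|z|=3/2$, Proposition 1 gives $|\Gamma(z)-t|\lesssim M$. So $|\ell_{x,t}\{\Gamma(z)\}|\le MC^K$.

By Cauchy's estimate, the coefficients omitted from (4.3) sum to $O\{MC^K(2/3)^{C_2K}\}$. This is $O(M2^{-K})$ for a large $C_2$ that does not depend on $c_0$. Since $\Gamma(1)=\Gamma_J$ and $\Upsilon'$ is bounded,

$$|D_{x,t}(\mathbb P)-\ell_{x,t}\{\gamma(x)\}|\lesssim M(2^{-K}+2^{-J}).$$

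Multiplying by $\mathbb P(S)$ gives $\sup_I|\mathbb E\hat\Psi-\bar B|=o(\tau^{1+\alpha})$. The same bound shows $|D_{x,t}(\mathbb P)|\lesssim M$.

*Step 5: variance.* Take $c_0\le1/2$. Lemma 2(ii) and (A.1) give $\|\Gamma_j^*-\Gamma_j(\mathbb P)\|_{2K}\lesssim C_1^jM$.

On the small circle $|z|=1/(2C_1)$ it follows that $\|\Gamma^*(z)-t\|_{2K}\lesssim M$. Hence $\|\ell_{x,t}\{\Gamma^*(z)\}\|_2\le MC^K$. Cauchy's estimate on this circle yields

$$\|D_{x,t}^*\|_2\le MC^K\sum_{k\le C_2K}(2C_1)^k\le MC_3^K,$$

where $C_3$ does not depend on $c_0$. Choose $c_0$ so small that $C_3^K\le M^{-\alpha_0/4}$.

The functional $D_{x,t}$ has degree $O(\log n)$. It depends on $Q$ only through the cube $U$ of side $h_0$ containing $x$. By Lemma 1, the variance of $\hat\Psi(t)$ given fold 5 is at most $M^2C_3^{2K}\sum_U\mathbb P_n'(S\cap U)^2$. The last sum has mean $O\{\mathbb P(S)(h_0^d+1/n)\}=O(M^{\alpha+2\alpha_0})$. The conditional mean of $\hat\Psi(t)$ has variance $O(M^2/n)$.

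Now $\hat\Psi-\mathbb E\hat\Psi$ is a polynomial in $t$ of degree at most $K$. By expansion in Legendre polynomials, its supremum on $I$ is at most $K+1$ times its root mean square on $I$. Therefore

$$\mathbb E\sup_I|\hat\Psi-\mathbb E\hat\Psi|\lesssim KM^{1+3\alpha_0/4+\alpha/2}+KMn^{-1/2}.$$

If $\alpha<\alpha_0$, the first term is at most $KM^{1+\alpha+\alpha_0/4}=o(\tau^{1+\alpha})$. If $\alpha\ge\alpha_0$, it is $O(n^{-c}\rho_n)$ by (2.2). The second term is $O(n^{-c}\rho_n)$. ∎

## Appendix B. Proofs of Theorems

**Proof of Theorem 1.** We use two fuzzy hypotheses (Tsybakov, 2009, Theorem 2.15). Suppose two priors on the model give data laws at total variation distance at most $1/2$. Suppose also that, with prior probability tending to one, $\psi\le t$ under the first and $\psi\ge t+\Delta$ under the second. Then the minimax risk is $\gtrsim\Delta$.

In this proof $M,h,\delta,N,K,\tau$ are chosen afresh, and $X$ is uniform.

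*Step 1: the distributions.* Let $\bar x$ be the reflection of $x$ in the hyperplane $x_1=1/2$. Let $g_0$ satisfy $g_0(\bar x)=-g_0(x)$ and $|g_0|\le1/16$, and have bounded Hölder norm of order $s$.

Take disjoint cubes $U_1,\dots,U_N$ of side $h$ in $\{x_1>1/2\}$. Call the union of $U_i$ and its reflection a *block*. Let $\varphi(y)=\exp\{1-1/(1-4|y|^2)\}1(|y|<1/2)$, and let $\varphi_i$ be $\varphi$ rescaled to $U_i$. Put

$$\varphi_i^\pm(x)=\varphi_i(x)\pm\varphi_i(\bar x),\qquad g_i=\varphi_i^+\varphi_i^- .$$

Let $\chi$ be smooth and supported in $[-1,1]^d$, with $\sum_{k\in\mathbb Z^d}\chi(y-k)^2=1$. Put $\chi_k(x)=\chi(x/\delta-k)$. For $|\theta_i|\le M\le h^s$ define

$$\gamma=\tfrac12+g_0+\sum_{i=1}^N\theta_ig_i,\qquad\pi=\tfrac12+t_a\sum_{i,k}\zeta_{ik}\varphi_i^+\chi_k,$$

$$\lambda_0=\tfrac14-\tfrac12\sum_{i=1}^N\theta_ig_i+t_b\sum_{i,k}\zeta'_{ik}\varphi_i^-\chi_k .$$

Given $\theta$, the pairs of signs are independent, and $(\zeta_{ik},\zeta_{ik}')$ has mass function $(1-\zeta\zeta'\theta_i/M)/4$. We use two versions.

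- **Version I.** Take $t_a=t_b=0$, and put $\Lambda=nh^d$.
- **Version II.** Take $\delta=M^{1/\beta}$, $t_a=\delta^a/2$ and $t_b=\delta^b/2$, and put $\Lambda=n^2h^d\delta^d$. We require $\delta\le h$ and $n\delta^d\le n^{-c}$.

In both versions we require $\Lambda\ge n^c$ and $M\to0$.

Assumptions 1 and 2 hold for large $L$. Each distribution comes from a monotone instrument model, with always-taker probability $\lambda_0$ and complier probability $\gamma$. Since $\gamma(\bar x)=1-\gamma(x)$,

$$\mu=q=\tfrac12,\qquad\psi=2\int|\gamma-\tfrac12| .$$

*Step 2: a likelihood bound.* Condition on all covariates and integrate out the signs. The blocks are then independent. Let $\mathcal L_i(\theta)$ be the likelihood ratio of the responses in block $i$, for $\theta_i=\theta$ against $\theta_i=0$. It is a polynomial in $\theta$. We claim that, outside a covariate event of probability $o(1)$,

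$$\mathbb E_0|\mathcal L_i(\theta)|^2\le\exp(CM^2\Lambda)\quad\text{for all }i\text{ and all complex }|\theta|\le M.\tag{B.1}$$

By Chernoff's bound, every block has at most $4nh^d$ points. In Version I each point changes its response probabilities by $O(M)$, so it contributes a factor $1+O(M^2)$. This gives (B.1).

For Version II we factor over clusters of design points, as in Shen et al. (2020). Join two points of a block if their sup-distance is at most $2\delta$. Different connected components involve different signs, so the likelihood factors over components.

The probability that some component has at least $m$ points is $O\{n(n\delta^d)^{m-1}\}$, which is $o(1)$ for a fixed large $m$. Given the number of points in a block, reveal them in turn. Each is joined to an earlier one with conditional probability $O(n\delta^d)$. By Chernoff's bound and a union bound, every block has $O(\Lambda)$ components with two or more points.

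At a point of block $i$, the covariance of $\pi$ and $\lambda_0$ over the signs is $-\theta g_i/4$. The sign averages of $\pi$, $(1-\pi)\lambda_0$ and $\pi(\lambda_0+\gamma)$ are therefore $1/2$, $1/8$ and $3/8+g_0/2$. None depends on $\theta$, so singletons contribute the factor 1.

Consider a larger component, with mass function $p_\theta$. Given the signs, its likelihood is a polynomial in $(t_a,t_b,\theta)$ of bounded degree, with bounded coefficients. Monomials divisible by $\theta$ or by $t_at_b$ are $O(M)$. Every other monomial involves only the $\zeta$'s or only the $\zeta'$'s.

Even for complex $|\theta|\le M$, the sign weights have bounded total variation, and their marginals on the $\zeta$'s and on the $\zeta'$'s are uniform. Hence $|p_\theta-p_0|\lesssim M$. As $p_0\gtrsim1$ and $\sum p_\theta=1$, the component contributes

$$\sum|p_\theta|^2/p_0=1+\sum|p_\theta-p_0|^2/p_0\le1+CM^2 .$$

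Multiplying over components proves (B.1).

*Step 3: the term $\rho_n$.* Let $\varsigma$ be smooth, odd and nondecreasing, with $\varsigma'(0)>0$ and $\varsigma=1$ on $[1/8,\infty)$. Take $g_0=\varsigma(x_1-1/2)/16$ and one fixed cube inside $\{x_1\ge5/8\}$. Compare $\theta_1=0$ with $\theta_1=M$.

The margin condition holds with exponent 1, and hence with exponent $\alpha$. The two values of $\psi$ differ by a constant times $M$.

Use Version I with $M=cn^{-1/2}$. If $\beta<d/2$, use also Version II with $M=cn^{-2\beta/(2\beta+d)}$, for which $n\delta^d\asymp n^{(2\beta-d)/(2\beta+d)}$. In both cases $M^2\Lambda$ is a constant that tends to zero with $c$. By (B.1), the total variation distance is at most $1/2$ for small $c$. The risk is thus $\gtrsim\rho_n$.

By (2.2), this proves the theorem if $\alpha\ge\alpha_0$. From now on assume $\alpha<\alpha_0$.

*Step 4: priors with a gap.* Let $E=\{0\}\cup\{y:c_1/K\le|y|\le1\}$. Let $e_K$ be the best uniform error on $E$ in approximating $y_+$ by polynomials of degree $K$. We claim that $e_K\ge c_2/K$, with $c_2>0$ the same for all small $c_1$.

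We use two theorems of Bernstein (DeVore and Lorentz, 1993). The best error on $[-1,1]$ is at least $c/K$. And a polynomial $r$ of degree $K$ satisfies $|r'|\le2K\|r\|_\infty$ on $[-1/2,1/2]$, where the norm is taken over $[-1,1]$.

Suppose $r$ has error $e_K\le1/K$ on $E$. Then $r-\Upsilon=O(1/K)$ on $E$. On the gap $|y|\le c_1/K$, it differs from its value at $0$ by at most $2c_1\|r-\Upsilon\|_\infty$. For $c_1\le1/4$ this gives $\|r-\Upsilon\|_\infty=O(1/K)$. Since $\Upsilon'$ is bounded, $|r(y)-r(0)|\le Cc_1/K$ on the gap. So $r$ has error at most $e_K+Cc_1/K$ on $[-1,1]$, which proves the claim.

By the Hahn–Banach and Riesz theorems, as in Cai and Low (2011), there are probability measures $\varpi_0,\varpi_1$ on $E$ with equal moments up to order $K$ and $\int y_+\,d(\varpi_1-\varpi_0)=2e_K$. Their means agree, so

$$\int|y|\,d(\varpi_1-\varpi_0)\ge c_2/K .$$

*Step 5: indistinguishability.* Take $M=r_n$ and $h=M^{1/s}$. If $d/\beta\le2+d/s$, use Version I. Otherwise use Version II; then $\beta<s$, so $\delta\le h$, and $n\delta^d=nM^{d/\beta}\le n^{-c}$. In both cases $M^2\Lambda=\log n$.

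Under prior $j$, let $\theta_i=My_i/2$ with $y_i$ iid from $\varpi_j$. By (B.1) and Cauchy's estimate, the coefficient of $\theta^k$ in $\mathcal L_i$ has $L_2$ norm at most $n^CM^{-k}$. The terms with $k\le K$ cancel between the priors. So the conditional total variation distance is at most $Nn^C2^{-K}$. As $N\le n$, this tends to zero for $K=\lceil C'\log n\rceil$ with $C'$ large.

*Step 6: the margin condition.* Put $\tau=c_1M/(4K)$, so that each $\theta_i$ is zero or has $|\theta_i|\ge2\tau$. Let $\varrho$ be the distance from $x$ to $(3/4,1/2,\dots,1/2)$, and let $R=\tau^{\alpha/d}/16$. For $x_1\ge1/2$ set

$$g_0(x)=\varsigma(x_1-\tfrac12)\{\tau+\Phi_1(\varrho/R)\,\Phi_2(\varrho)\},$$

and extend by antisymmetry.

Here $\Phi_1$ is a smooth cutoff rising from $0$ on $[0,1]$ to $1$ on $[2,\infty)$. The function $\Phi_2$ is positive, nondecreasing and smooth on $(0,\infty)$. It equals $\varrho^{d/\alpha}$ near $0$ and $1/32$ on $[1/8,\infty)$. If $\alpha=0$, take $\Phi_2\equiv1/32$. Since $\lceil s\rceil\le\max(1,2s)\le d/\alpha$, the derivatives of $g_0$ up to order $\lceil s\rceil$ are bounded uniformly in $n$.

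Pack the cubes $U_i$ into the ball $\{\varrho\le R\}$, where $g_0=\tau$. Because $\alpha<d/(2s)$, we can take $Nh^d\asymp\tau^\alpha$ and $N\ge n^c$.

We now verify Assumption 3 for $\alpha>0$ and small $t$, working in $\{x_1\ge1/2\}$ by symmetry. The slab $\{x_1<5/8\}$ contributes $O(t)$ to $\mathbb P(|\gamma-1/2|\le t)$. For the rest there are two cases.

- If $t\ge\tau/2$, the rest lies in $\{\varrho\le2R\}\cup\{\Phi_2(\varrho)\le t\}$, which has volume $O(t^\alpha)$.
- If $t<\tau/2$, only cubes with $\theta_i\le-2\tau$ contribute. There $|\tau+\theta_i\varphi_i^2|\le t$ forces $0<\varphi_i^2\le3/4$, and confines $\log\varphi_i^2$ to an interval of length $O(t/\tau)$. The radial derivative of $\log\varphi^2$ is bounded away from zero where $0<\varphi^2\le3/4$. So the total volume is $O(Nh^dt/\tau)=O(\tau^{\alpha-1}t)=O(t^\alpha)$.

Both priors are therefore supported on $\mathcal P$ for large $L$.

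*Step 7: separation.* Up to an additive constant, $\psi=4h^d\sum_i\Xi(\theta_i)$, where

$$\Xi(\theta)=\int_{[-1/2,1/2]^d}|\tau+\theta\varphi^2|$$

is within $\tau$ of $|\theta|\int\varphi^2$. The prior means of $\Xi(\theta_i)$ thus differ by at least $c_2M\int\varphi^2/(2K)-2\tau$. This is $\gtrsim M/K$ for small $c_1$.

So the prior means of $\psi$ differ by at least a constant times

$$Nh^dM/K\asymp(r_n/\log n)^{1+\alpha}.$$

The prior standard deviations are $O(\sqrt Nh^dM)$, which is of smaller order because $N\ge n^c$. Chebyshev's inequality and Step 5 complete the proof. ∎

**Proof of Theorem 2.** The failure of $\mathcal E$ in any rotation adds $O(1/n)$ to the risk, so we work on $\mathcal E$ with one rotation.

Proposition 2 and the Dvoretzky–Kiefer–Wolfowitz inequality give $\mathbb E|\bar w-\mu|\lesssim\bar\rho$. Also $\hat q\in[-H,1+H]$. By (4.2),

$$\hat\xi-\xi=\{\mathbb U_n\Theta_w-\mathbb P(w\gamma)\}+\hat q\{\hat\mu-\mu-(\mathbb P_n-\mathbb P)w\}+(\hat q-q)(\mu-\bar w)+\{\hat B-B(q)\}.\tag{B.2}$$

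Propositions 2 and 3 now give $\mathbb E|\hat\xi-\xi|+\mathbb E|\hat\mu-\mu|\lesssim\varepsilon_n+n^{-\kappa}$. The denominator of $\hat\psi$ is bounded away from zero, so Part 1 follows.

For Part 2, note that $\bar\rho\asymp n^{-1/2}$. By (2.2),

$$(r_n/\log n)^{1+\alpha}\le\rho_n/\sqrt{\log n}=o(n^{-1/2}).$$

By (A.5), $\mathbb P(\gamma>\hat q+H)\le\bar w\le\mathbb P(\gamma\ge\hat q-H)$. Since $\bar w\to\mu$ in probability, Remark 1 gives $\hat q\to q$ in probability. With Proposition 3, the last two terms of (B.2) are therefore $o_{\mathbb P}(n^{-1/2})$.

Next, $|w-w_q|\le1(|\gamma-q|\le H+|\hat q-q|)$. So $\mathbb P(w-w_q)^2\to0$ in probability, by Assumption 3. Proposition 2 yields

$$\hat\mu-\mu=(\mathbb P_n-\mathbb P)\phi_\mu+o_{\mathbb P}(n^{-1/2}),$$

$$\hat\xi-\xi=(\mathbb P_n-\mathbb P)\{\phi_\mu w_q+q(\phi_\mu-w_q)\}+o_{\mathbb P}(n^{-1/2}).$$

Averaging over rotations replaces the fold by the full sample. Since $\gamma$ is continuous and nonconstant, $0<\psi<1$, and clipping is asymptotically inactive. The delta method gives $\phi_\psi$. ∎

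**Proof of Corollary 1.** By Theorems 1 and 2, it suffices to find a design and $\kappa<\min(\kappa_0,1)$ with $n^{-\kappa}\lesssim\varepsilon_n$.

If $\beta>d/2$, use (D1) with $\kappa>1/2$. So let $\beta\le d/2$, in which case $\rho_n\asymp n^{-2/(2+d/\beta)}$. If $f$ is known and $a\ge b$, use (D4).

The exponent $\kappa_0$ exceeds $2/(2+d/\beta)$ under (D3) when $a+s>d/2$. It does so under (D2) when $s>d/2$, and then $s\ge\beta$ holds automatically.

If $\alpha=0$, then $\varepsilon_n\ge n^{-2/(2+d/s+d/\beta)}/\log n$, and $\kappa_0$ exceeds this exponent under both (D2) and (D3). In the remaining part of case 2, where $\alpha=0$ and $s<\beta$, use (D1), since $\beta/d>s/(2s+d)$.

Finally, by (2.2) and the definition of $r_n$, we have $\varepsilon_n\lesssim n^{-1/2}$ exactly when $\beta\ge d/2$ and $\alpha s\ge d/2$. As $\alpha\le1$, the latter implies $a+s>d/2$, so case 3 applies. ∎
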